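# Harmonic N-Best Error Bounds for Statistical Classifiers based on the f-Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A classifier that uses a model in place of the true distribution loses accuracy relative to the Bayes decision rule. Nussbaum-Thom et al. bounded every *f-Divergence* from below by a function of this error mismatch, and Yang et al. refined the Kullback-Leibler case for low Bayes error. Both bounds see only the first-ranked class.

We show that, for any finite set of classes, the same divergence also covers the mismatches of all $n$-best lists at once. For every $f$, the bound of Nussbaum-Thom et al. remains valid after adding one quadratic term for each list size $n\ge2$, weighted by $1/n$ and by a lower bound on the curvature of $f$. For the Kullback-Leibler divergence, the curvature may be fixed at its value at 1, and the terms can be added to the bound of Yang et al. If $f$ is twice continuously differentiable near 1 with $f''(1)>0$, none of the weights $1/n$ can be raised while keeping the others. We also determine the best Kullback-Leibler bound on the excess log-rank of the correct class that does not depend on the number of classes.

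**Index Terms:** error mismatch, *f-Divergence*, $n$-best lists, top-$k$ classification, language modeling, perplexity.

## 1. Introduction

Language models are compared by perplexity, whereas recognizers are judged by their errors, and the link between the two has largely been studied empirically [1]. Error bounds make this link exact in the worst case. The *f-Divergence* bound of [2] is tight as a function of the error mismatch, so a stronger bound must involve some further quantity. In [3], that quantity is the Bayes error.

In this work we use the rest of the ranking. A recognizer often passes on its $n$ best hypotheses, and each list size has its own mismatch. It turns out that the known bound on the first mismatch can be kept in full while all the others are charged to the same divergence. The proof cuts the model into uniform layers. On each layer, the claim reduces to a variance inequality or, in the Kullback-Leibler case, to a new entropy inequality.

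Section 2 reviews earlier bounds. Section 3 states the new ones, and Section 4 proves them. Section 5 works out particular divergences, Section 6 turns to strings and the log-rank, and Section 7 concludes.

## 2. Existing Error Bounds

Let $pr(x,c)$ and $q(x,c)$ be the true and model distributions of an observation $x\in\mathcal X$, discrete or continuous, and a class $c\in\mathcal C$, where $2\le K:=|\mathcal C|<\infty$. For each $x$, rank the classes by $pr(x,\cdot)$ and by $q(x,\cdot)$, breaking ties in any measurable way. Let $A_n^*(x)$ and $A_n^q(x)$ contain the first $n$ classes of these rankings. The list errors and their mismatch are

$$E_n^*:=\int\sum_{c\notin A_n^*(x)}pr(x,c)\,dx,\qquad E_n^q:=\int\sum_{c\notin A_n^q(x)}pr(x,c)\,dx,\qquad \Delta_n:=E_n^q-E_n^*.$$

Thus $\Delta_n\in[0,1]$, $E_1^*$ is the Bayes error, and $\Delta_1$ is the usual error mismatch. Logarithms are natural.

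Ney [4] bounded $\Delta_1$ by the variational distance and the Kullback-Leibler (KL) divergence. Nussbaum-Thom et al. [2], with a complete proof in [5], obtained the tight bound for every *f-Divergence* (Definition 1 below):

$$D_f(pr\|q)\ge B_f(\Delta_1),\qquad B_f(\Delta):=\tfrac12\big(f(1+\Delta)+f(1-\Delta)\big).\tag{1}$$

For the KL divergence, $B_f$ is

$$g(\Delta):=\tfrac12\big[(1+\Delta)\log(1+\Delta)+(1-\Delta)\log(1-\Delta)\big]=\sum_{j\ge1}\frac{\Delta^{2j}}{2j(2j-1)}.$$

Yang et al. [3, 6] showed that, under the constraint $E_1^*\le\eta<\frac12$, the tight bound is

$$D_{\rm KL}(pr\|q)\ge\tau\,g(\Delta_1/\tau),\qquad\tau=\min\{1,2\eta+\Delta_1\}.\tag{2}$$

For lists, the consistency bounds of Mao et al. [7] give $D_{\rm KL}(pr\|q)\ge g(\Delta_n/n)$ for unrestricted models; see also [8]. Pu et al. [9] study how regret transfers between ranking metrics. The argument for (1) in fact gives $D_f\ge B_f(\Delta_n)$ for each single $n$ (Section 4). Averaging such bounds only yields weights that sum to one. In the bounds below, the first weight alone is one, and the weights sum to about $\log K$.

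## 3. Novel Harmonic f-Divergence Bounds

The simplest case is the Chi-Squared distance, where (1) reads $\Delta_1^2\le D_{\chi^2}(pr\|q)$. We prove

$$\Delta_1^2+\frac{\Delta_2^2}{2}+\frac{\Delta_3^2}{3}+\dots+\frac{\Delta_{K-1}^2}{K-1}\le D_{\chi^2}(pr\|q).\tag{3}$$

The general form involves the curvature of $f$.

**Definition 1** *For convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, let*

$$D_f(pr\|q):=\int\sum_{c}q(x,c)\,f\!\left(\frac{pr(x,c)}{q(x,c)}\right)dx,$$

*with the usual limiting conventions at zero [10]. For $s>0$, let $\kappa_f(s)$ be the largest $\kappa\ge0$ such that $f(u)-\kappa u^2/2$ is convex on $J_s:=\{u>0:|u-1|<s\}$.*

For twice differentiable $f$, $\kappa_f(s)$ is the infimum of $f''$ on $J_s$.

**Theorem 1** *Let $S_n:=\sum_{j\le n}\Delta_j/j$. For every f-Divergence and all $pr$ and $q$,*

$$D_f(pr\|q)\ge\frac{f(1+\Delta_1)+f(1-\Delta_1)}{2}+\frac12\sum_{n=2}^{K-1}\kappa_f(S_n)\,\frac{\Delta_n^2}{n},\tag{4}$$

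*where terms with $S_n=0$ are omitted.*

For the KL divergence, $\kappa_f(s)=1/(1+s)$. The next theorem removes this damping and includes the Bayes error.

**Theorem 2** *For all $pr$ and $q$, and every positive $\tau\ge\min\{1,2E_1^*+\Delta_1\}$,*

$$D_{\rm KL}(pr\|q)\ge\tau\,g\!\left(\frac{\Delta_1}{\tau}\right)+\frac1{2\tau}\sum_{n=2}^{K-1}\frac{\Delta_n^2}{n}.\tag{5}$$

The first terms of (4) and (5) are the bounds (1) and (2), and no assumption has been added to either.

The boundary cases need only one observation. Let $q$ be uniform on $\{1,\dots,K\}$, with the classes ranked in this order. We call this the *flat model*. It is a limit of models without ties that have the same ranking.

**Theorem 3**

*(a) For every $K$ and $0\le\epsilon\le1/(K-1)$, equality holds in (3) for the flat model and*

$$pr(c)=\frac{1+\epsilon(2c-K-1)}{K}.\tag{6}$$

*(b) Let $f$ be twice continuously differentiable near 1 with $f''(1)>0$. Suppose that (4) for this $f$, or (5), holds for all $K$, $pr$ and $q$ with weights $w_n$ in place of the displayed factors $1/n$. Then the first $w_n$ that differs from $1/n$, if any, is smaller than $1/n$.*

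*(c) If $f(u)=o(u\log u)$ as $u\to\infty$, there is no $\gamma>0$ such that $D_f\ge\gamma\sum_n\Delta_n^2/n$ for all $K$, $pr$ and $q$.*

By (c), an undamped bound requires growth of the order $u\log u$, as in Theorem 2. The examples proving (b) have $\tau=1$. We do not claim that the weights in (5) remain optimal when only small $\tau$ is considered.

## 4. Proof of the Harmonic Bounds

For $v\in\mathbb R^m$, let $v^\downarrow$ be its non-increasing rearrangement. For $0\le n\le m$, put

$$b_n(v):=\sum_{i\le n}(v_i-v_{m+1-i}),\qquad d_n(v):=\sum_{i\le n}(v_i^\downarrow-v_i),$$

and let both be zero for $n>m$. Then $b_n=b_{m-n}$ for $n\le m$, and $0\le d_n(v)\le b_n(v^\downarrow)$.

For a probability vector $p\in\mathbb R^m$, let $I(p):=\sum_ip_i\log(mp_i)$. We write $\mathrm{kl}(\cdot\|\cdot)$ for the binary KL divergence. Two standard tools are used.

**Testing** Accept $(x,c)$ with probability $\frac12\big(1+\mathbf 1[c\in A_n^*(x)]-\mathbf 1[c\in A_n^q(x)]\big)$. The acceptance probability is $\lambda=(1+\Delta_n)/2$ under $pr$, and some $\beta\le\frac12$ under $q$. By data processing [10], $D_f$ is at least the binary *f-Divergence* between $\lambda$ and $\beta$. The latter is convex and non-negative in $\beta$ and vanishes at $\beta=\lambda$. It is therefore at least its value at $\beta=\frac12$, which is $B_f(\Delta_n)$. For $n=1$ this recovers (1), ties included.

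**Gibbs** For all $z\in\mathbb R^m$, $\;I(p)\ge\sum_iz_ip_i-\log\big(\frac1m\sum_ie^{z_i}\big)$. Moreover, $g(\Delta)=\sup_s\{s\Delta-\log\cosh s\}$.

### 4.1. General f-Divergence

Suppose that $pr=0$ wherever $q=0$. For each $x$, list the model values in the order of the model ranking, $q_1(x)\ge\dots\ge q_K(x)$, and put $q_{K+1}:=0$. Let $u_i(x)$ be the ratio $pr/q$ at the class of model rank $i$.

A *layer* is a pair $(x,m)$ with $1\le m\le K$. It carries the vector $u=(u_1(x),\dots,u_m(x))$ and the weight

$$dQ(x,m):=m\big(q_m(x)-q_{m+1}(x)\big)\,dx.$$

This is the discrete form of Khintchine's representation of a monotone distribution as a mixture of uniform ones.

**Lemma 1 (Layers)** *$Q$ is a probability measure, and*

$$D_f(pr\|q)=\int\frac1m\sum_{i\le m}f(u_i)\,dQ,\qquad 1-E_1^q=\int\frac{u_1}{m}\,dQ,\qquad\Delta_n\le\int\frac{d_n(u)}{m}\,dQ.$$

*Proof:* Since $q_i=\sum_{m\ge i}(q_m-q_{m+1})$, we have $\int\sum_iq_i\phi_i\,dx=\int\frac1m\sum_{i\le m}\phi_i\,dQ$ for functions $\phi_i(x)$. This gives the total mass and both identities.

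It also shows that a list contains the correct class with probability $\int\frac1m\sum u_i\,dQ$, where the sum runs over the members of the list with model rank at most $m$. For $A_n^q$, this sum equals $\sum_{i\le\min(n,m)}u_i$. For $A_n^*$, it has at most $\min(n,m)$ terms, so it is at most $\sum_{i\le\min(n,m)}u_i^\downarrow$. Subtracting gives the last claim. ∎

**Lemma 2 (Variance)** *For real $y_1,\dots,y_{m-1}$, define*

$$z_i:=\sum_{n<m}y_n\big(\mathbf 1[i\le n]-\mathbf 1[i>m-n]\big),\qquad i=1,\dots,m.\tag{7}$$

*Then $\sum_iz_iv_i=\sum_{n<m}y_nb_n(v)$ for all $v$, $\;\sum_iz_i=0$, and $\frac1m\sum_iz_i^2\le\sum_{n<m}ny_n^2$.*

*Proof:* The first two claims follow directly from (7). Let $e_n:=z_n-z_{n+1}=y_n+y_{m-n}$. By Cauchy-Schwarz and $\sum_{i\le n<j}(j-i)=mn(m-n)/2$,

$$\frac1m\sum_iz_i^2=\frac1{m^2}\sum_{i<j}(z_i-z_j)^2\le\frac1{m^2}\sum_{i<j}(j-i)\sum_{n=i}^{j-1}e_n^2=\sum_{n<m}\frac{n(m-n)}{2m}\,e_n^2.$$

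This step is the Chernoff-type variance bound for the discrete uniform distribution, cf. [11, 12]. By Cauchy-Schwarz again, $\frac{n(m-n)}{m}e_n^2\le ny_n^2+(m-n)y_{m-n}^2$. Summing over $n$ completes the proof. ∎

**Proof of Theorem 1:** We may assume that $pr=0$ wherever $q=0$. To see this, mix both distributions with $pr(x)/K$, giving the latter weight $\epsilon$. The rankings stay valid, each $\Delta_n$ is multiplied by $1-\epsilon$, and $D_f$ does not increase, by joint convexity. Since $\kappa_f$ is non-increasing, (4) for the mixtures implies (4) as $\epsilon\to0$.

First consider Huber's function

$$h_s(u):=\max_{|z|\le s}\{z(u-1)-z^2/2\}.$$

It is continuously differentiable, equals $(u-1)^2/2$ on $J_s$, and is affine on either side of $J_s$. Fix $N<K$ with $S_N>0$. In each layer, apply (7) with $y_n=\Delta_n/n$ for $n\le N$ and $y_n=0$ otherwise. Then $|z_i|\le S_N$, and

$$\begin{aligned}
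D_{h_{S_N}}(pr\|q)&\ge\int\frac1m\sum_{i\le m}\Big(z_i(u_i^\downarrow-1)-\frac{z_i^2}2\Big)dQ&&\text{(Layers)}\\
&\ge\sum_{n\le N}y_n\int\frac{b_n(u^\downarrow)}m\,dQ-\frac12\sum_{n\le N}ny_n^2&&\text{(Variance)}\\
&\ge\frac12\sum_{n\le N}\frac{\Delta_n^2}{n}.&&\text{(Layers)}
\end{aligned}\tag{8}$$

Now let $f$ be arbitrary, and let $N$ range over the indices in $\{2,\dots,K-1\}$ with $S_N>0$. Put $\kappa_N:=\kappa_f(S_N)$, $\kappa_K:=0$ and $\gamma_N:=\kappa_N-\kappa_{N+1}\ge0$, and define

$$f_0:=f-\sum_N\gamma_Nh_{S_N}.$$

At almost every $u$, the subtracted function has second derivative $\kappa_n$, where $n$ is the first of these indices with $u\in J_{S_n}$. If there is no such index, its second derivative is zero. In the sense of measures, $f''\ge\kappa_n$ on $J_{S_n}$. Hence $f_0$ is convex, and $f_0(1)=0$.

Since $\Delta_1\le S_N$, we have $B_{h_{S_N}}(\Delta_1)=\Delta_1^2/2$. Applying (1) to $f_0$ and (8) to the other parts gives

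$$D_f(pr\|q)\ge B_{f_0}(\Delta_1)+\sum_N\frac{\gamma_N}2\sum_{n=1}^N\frac{\Delta_n^2}n=B_f(\Delta_1)+\sum_N\frac{\gamma_N}2\sum_{n=2}^N\frac{\Delta_n^2}n.$$

Exchanging the sums and using $\sum_{N\ge n}\gamma_N=\kappa_n$ yields (4). ∎

### 4.2. Kullback-Leibler Divergence

Theorem 2 rests on the following inequality. It is a discrete relative of Onofri's inequality on the sphere in its dual, entropic form [13, 14]. The proof does not use those results.

**Lemma 3 (Entropy)** *For every probability vector $p_1\ge\dots\ge p_m$, with $b_n=b_n(p)$,*

$$I(p)\ge g(b_1)+\frac12\sum_{n=2}^{m-1}\frac{b_n^2}n.\tag{9}$$

*Proof:* For $m\le2$, equality holds. For $m=3$, let $r=\cosh s\ge1$. Then

$$9\cosh^3 2s-(1+2\cosh3s)^2=(r-1)^2(8r^4+16r^3+12r^2-8r-10)\ge0.$$

Gibbs with $z=(3s,0,-3s)$ therefore gives $I(p)\ge3sb_1-\frac32\log\cosh2s$ for all $s$. Hence $I(p)\ge\frac32g(b_1)$. This implies (9), because $b_2=b_1$ and $g(b_1)\ge b_1^2/2$.

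For $m\ge4$ we use induction from $m-2$. By continuity, assume $p_m>0$.

*Step 1: Removing the outer classes.* Put

$$t:=\frac2m,\quad\sigma:=p_1+p_m,\quad\rho:=\frac{p_1-p_m}\sigma,\quad\xi:=1-\frac t\sigma,\quad G(v):=g(v)-\frac{v^2}2.$$

Let $p':=(p_2,\dots,p_{m-1})/(1-\sigma)$ and $b_i':=b_i(p')$. Then, for $0\le i\le m-2$,

$$I(p)=\mathrm{kl}(\sigma\|t)+\sigma g(\rho)+(1-\sigma)I(p'),\qquad b_{i+1}=\sigma\rho+(1-\sigma)b_i'.$$

Define

$$a_n:=\frac{2n(m-n)}m,\qquad a_i':=\frac{2i(m-2-i)}{m-2},\qquad\nu_i:=1-\frac{a_i'}{m-1}\in\big[\tfrac12,1\big].$$

By the symmetry of $b$ and $b'$,

$$\sum_{n=1}^{m-1}\frac{b_n^2}n=\sum_{n=1}^{m-1}\frac{b_n^2}{a_n},\qquad\sum_{i=1}^{m-3}\frac{b_i'^2}i=\sum_{i=1}^{m-3}\frac{b_i'^2}{a_i'}.$$

Furthermore,

$$a_{i+1}=t(m-1)+(1-t)a_i'=(m-1)\sigma(1-\xi\nu_i)+(1-\sigma)a_i'.$$

Since $1-\xi\nu_i>0$, Cauchy-Schwarz gives

$$\frac{b_{i+1}^2}{a_{i+1}}\le\frac{\sigma\rho^2}{(m-1)(1-\xi\nu_i)}+(1-\sigma)\frac{b_i'^2}{a_i'}.$$

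For $i\in\{0,m-2\}$ we have $a_i'=b_i'=0$, and the last term is absent.

Now sum over $i$ and use $I(p')\ge\frac12\sum_ib_i'^2/i$, which follows from the induction hypothesis. The left side of (9) minus the right side is then at least $\sigma\Theta$, where

$$\Theta:=\frac{\mathrm{kl}(\sigma\|t)}\sigma+G(\rho)-\frac{G(\sigma\rho)}\sigma-\frac{\rho^2}{2(m-1)}\sum_{i=0}^{m-2}\frac{\xi\nu_i}{1-\xi\nu_i}.$$

If $\xi\le0$, then $\Theta\ge0$, because $G(\sigma\rho)\le\sigma G(\rho)$. It remains to treat $0<\xi<1-t$.

*Step 2: Expansion in $\xi$.* Fix $\rho$, substitute $\sigma=t/(1-\xi)$, and put $\mu_j:=\frac1{m-1}\sum_i\nu_i^j$. The series of $g$ and the identity $\frac{1-\sigma}\sigma\log(1-\sigma)=-1+\sum_{l\ge1}\frac{\sigma^l}{l(l+1)}$ give

$$\Theta=(\text{affine in }\xi)-\log(1-\xi)+\sum_{l\ge1}\frac{c_l\,t^l}{l(l+1)}(1-\xi)^{-l}-\frac{\rho^2}2\sum_{j\ge1}\mu_j\xi^j.\tag{10}$$

Here $c_l=1-\rho^{l+1}\ge0$ for odd $l\ge3$, and $c_l=1$ otherwise. Each series converges and has non-negative terms, so we may write $\Theta=\sum_{j\ge0}\theta_j\xi^j$.

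For $i\le(m-2)/2$ we have $a_i'\ge i$. With $\nu_i=\nu_{m-2-i}$, this yields

$$\mu_j\le\frac2{m-1}\sum_{i=0}^{m-1}\Big(1-\frac i{m-1}\Big)^j\le\frac2{m-1}+\frac2{j+1}.$$

For $j\ge3$, keep only $l=1,2$ in (10):

$$\theta_j\ge\frac1j+\frac t2+\frac{(j+1)t^2}6-\frac{\mu_j}2\ge\frac1m+\frac8{3m^2}-\frac1{m-1}\ge0.$$

It thus suffices to show that $\theta_0+\theta_1\xi+\theta_2\xi^2\ge0$.

*Step 3: The first three coefficients.* Summing the $a_i'$ gives $\mu_1=\frac{2m}{3(m-1)}=\frac4{3(2-t)}$. The function $\mathrm{kl}(\sigma\|t)/\sigma$ and its derivative vanish at $\xi=0$. Therefore

$$\theta_0=G(\rho)-\frac{G(t\rho)}t\ge(1-t^3)\,G(\rho),$$

$$|\theta_1|=\frac{\rho^2\mu_1}2+\sum_{l\ge3\text{ odd}}\frac{\rho^{l+1}t^l}{l+1}\le\frac{\rho^2}2M(t),\qquad M(t):=\frac4{3(2-t)}+\frac{t^3}{2(1-t^2)}.$$

Let $A:=1+t+t^2+t^4$. On $[\frac12,1]$ we have $2\nu^2\le3\nu-1$, so

$$2\mu_2\le3\mu_1-1=1+t+\frac{t^2}{2-t}\le A.$$

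Keeping $l=1,2,4$ in (10), we obtain

$$\theta_2\ge\tfrac12(A-\rho^2\mu_2)\ge\tfrac A2\big(1-\tfrac{\rho^2}2\big)>0.$$

*Step 4: The discriminant.* In $G(\rho)=\frac{\rho^4}{12}+\frac{\rho^6}{30}+\frac{\rho^8}{56}+\cdots$, each coefficient from the third on exceeds half of its predecessor. Hence

$$\big(1-\tfrac{\rho^2}2\big)G(\rho)\ge\frac{\rho^4}{12}-\frac{\rho^6}{120}\ge\frac{3\rho^4}{40}.$$

So $\theta_1^2\le4\theta_0\theta_2$ follows from

$$M(t)^2\le\tfrac35A(1-t^3).\tag{11}$$

For $m=4$, (11) reads $(35/36)^2\le609/640$. This holds, as $0.95$ lies between the two sides.

For $m\ge5$ we have $t\le\frac25$, and $A(1-t^3)=1+t+t^2(1-t-t^3-t^5)\ge1+t$. The function $M^2$ is convex, since its Taylor coefficients are non-negative. It lies below the line $\frac35(1+t)$ at both ends of $[0,\frac25]$:

$$M(0)^2=\tfrac49<\tfrac35,\qquad M(\tfrac25)^2=\big(\tfrac{61}{70}\big)^2<\tfrac{21}{25}.$$

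This proves (11), and hence $\Theta\ge0$. ∎

**Proof of Theorem 2:** We may assume that the divergence is finite, so Lemma 1 applies. In each layer let $\bar u:=\frac1m\sum_iu_i$. Then $dP:=\bar u\,dQ$ is a probability measure. Where $\bar u>0$, let $p:=u/(m\bar u)$.

We have $\frac1m\sum_iu_i\log u_i=\bar uI(p)+\bar u\log\bar u$, and $\int\bar u\log\bar u\,dQ\ge0$ by Jensen's inequality. Lemma 1 therefore gives

$$D_{\rm KL}(pr\|q)\ge\int I(p)\,dP,\qquad E_1^q=\int(1-p_1)\,dP,\qquad\Delta_n\le\int d_n(p)\,dP.\tag{12}$$

On $[0,1]^{K-1}$, define

$$\Psi(d):=g(d_1)+\frac12\sum_{n\ge2}\frac{d_n^2}n.$$

This function is convex and non-decreasing in each coordinate, and $\Psi(0)=0$. Put $\omega:=1$ if $p_1<\max_ip_i$, and $\omega:=1-p_1$ otherwise. In both cases $d_n(p)\le\omega$. We claim that

$$I(p)\ge\omega\,\Psi\big(d(p)/\omega\big),\tag{13}$$

where the right side is zero for $\omega=0$.

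In the first case, (13) follows from Lemma 3 for $p^\downarrow$ and from $d_n(p)\le b_n(p^\downarrow)$. In the second case, with $\omega>0$, let $\tilde p:=(p_2,\dots,p_m)/\omega$. Then $d_1(p)=0$ and $d_n(p)=\omega\,d_{n-1}(\tilde p)$. The chain rule and Lemma 3 give

$$I(p)\ge\omega I(\tilde p)\ge\frac\omega2\sum_{n\ge2}\frac{d_{n-1}(\tilde p)^2}{n-1}\ge\omega\,\Psi\big(d(p)/\omega\big).$$

This proves (13).

In both cases, $\omega\le1$ and $\omega\le2-p_1-\max_ip_i=2(1-p_1)-d_1(p)$. By (12),

$$\bar\omega:=\int\omega\,dP\le\min\{1,2E_1^q-\Delta_1\}=\min\{1,2E_1^*+\Delta_1\}\le\tau.$$

If $\bar\omega=0$, all mismatches vanish and (5) is trivial. Otherwise, with $\boldsymbol\Delta:=(\Delta_1,\dots,\Delta_{K-1})$,

$$\begin{aligned}
D_{\rm KL}(pr\|q)&\ge\int\omega\,\Psi\big(d(p)/\omega\big)\,dP&&\text{(cf. (12), (13))}\\
&\ge\bar\omega\,\Psi(\boldsymbol\Delta/\bar\omega)&&\text{(Jensen, (12))}\\
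&\ge\tau\,\Psi(\boldsymbol\Delta/\tau).&&\text{(convexity, }\Psi(0)=0)
\end{aligned}$$

This is (5). ∎

### 4.3. Boundary Cases

**Proof of Theorem 3:** (a) For (6), $\Delta_n=2\epsilon\,n(K-n)/K$. Since $\sum_nn(K-n)^2=K^2(K^2-1)/12$,

$$\sum_{n<K}\frac{\Delta_n^2}n=\frac{\epsilon^2(K^2-1)}3=D_{\chi^2}(pr\|q).$$

(b) Let $\epsilon\to0$ in (6). Then

$$D_f=\tfrac12f''(1)D_{\chi^2}+o(\epsilon^2),\qquad B_f(\Delta_1)=\tfrac12f''(1)\Delta_1^2+o(\epsilon^2),\qquad\kappa_f(S_n)\to f''(1).$$

For (5), take $f(u)=u\log u$ and $\tau=1$. In either case, comparing the terms of order $\epsilon^2$ and using (a) gives

$$\sum_{n=2}^{K-1}\Big(w_n-\frac1n\Big)n^2(K-n)^2\le0\qquad\text{for all }K\ge3.$$

If $N$ is the first index with $w_N\ne1/N$, the choice $K=N+1$ shows that $w_N<1/N$.

(c) Let $q$ be flat, and let $pr$ be the equal mixture of $q$ and the point mass at class $K$. Then $\Delta_n=\frac12$ for all $n<K$, so $\sum_n\Delta_n^2/n\ge\frac14\log K$. However,

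$$D_f=\big(1-\tfrac1K\big)f\big(\tfrac12\big)+\tfrac1Kf\big(\tfrac{K+1}2\big)=o(\log K).\qquad∎$$

## 5. Examples of f-Divergence Bounds

We go through the divergences considered in [2]. Each of the first four bounds is strictly stronger than its counterpart there whenever that counterpart is finite and $\Delta_n>0$ for some $n\ge2$.

**Kullback-Leibler** Theorem 2 with $\tau=1$ gives

$$2D_{\rm KL}(pr\|q)\ge(1+\Delta_1)\log(1+\Delta_1)+(1-\Delta_1)\log(1-\Delta_1)+\sum_{n\ge2}\frac{\Delta_n^2}n.$$

**Reversed Kullback-Leibler** For $f(u)=-\log u$, we have $\kappa_f(s)=(1+s)^{-2}$, so

$$2D_{\rm KL}(q\|pr)\ge-\log(1-\Delta_1^2)+\sum_{n\ge2}\frac{\Delta_n^2}{n(1+S_n)^2}.$$

**Chi-Squared** For $f(u)=u^2-1$, we have $\kappa_f\equiv2$, which gives (3).

**Hellinger** For $f(u)=(\sqrt u-1)^2$,

$$D_f(pr\|q)\ge2-\sqrt{1+\Delta_1}-\sqrt{1-\Delta_1}+\sum_{n\ge2}\frac{\Delta_n^2}{4n(1+S_n)^{3/2}}.$$

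**Vajda divergence** For $f(u)=|u-1|^\alpha$ with $1<\alpha\le2$,

$$D_f(pr\|q)\ge\Delta_1^\alpha+\frac{\alpha(\alpha-1)}2\sum_{n\ge2}\frac{\Delta_n^2}{n\,S_n^{2-\alpha}}.$$

For $\alpha\ge2$, Jensen's inequality and (3) give $D_f\ge\big(\sum_{n\ge1}\Delta_n^2/n\big)^{\alpha/2}$.

For $\alpha=1$, the added terms vanish, and no positive multiple of any $\Delta_n^2$ can be added. Indeed, take the flat model and obtain $pr$ by moving mass $\epsilon$ from class 1 to class $K$. Then $D_f=2\epsilon=\Delta_1=\dots=\Delta_{K-1}$.

The new terms also constrain $\Delta_1$ itself. The oracle gain $O_n:=E_1^q-E_n^q$ can be measured on labeled data, and $E_n^*\le E_1^*$ implies $\Delta_n\ge\Delta_1-O_n$. Hence, for $\tau$ as in Theorem 2,

$$D_{\rm KL}(pr\|q)\ge\tau\,g\!\left(\frac{\Delta_1}\tau\right)+\frac1{2\tau}\sum_{n=2}^{K-1}\frac{\max\{\Delta_1-O_n,0\}^2}n.$$

This improves on (2) whenever $\Delta_1>O_2$.

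## 6. Language Modeling Example

Let the classes be the strings of length $L$ over a vocabulary of size $V\ge2$, so that $K=V^L$. Suppose that the two systems share their class-conditional distribution and differ only in the language model. Then $D_{\rm KL}(pr\|q)=L\log(PP_q/PP_{pr})$, where $PP$ denotes per-word perplexity under the true distribution.

Since $g\le\log2$, the bound (1) gives no information once the divergence exceeds $\log2$. In contrast, Theorem 2 and $\sum_{n<K}1/n\ge\log K$ give, for every $L$,

$$\frac{\sum_{n<K}\Delta_n^2/n}{\sum_{n<K}1/n}\le\frac{2\log(PP_q/PP_{pr})}{\log V}.$$

A related summary of all list sizes has an exact bound at every level of divergence. Let $R_q$ and $R_*$ be the ranks of the correct class under the model and the true distribution. The excess log-rank is

$$\Lambda:=\mathbb E_{pr}\big[\log R_q-\log R_*\big]=\sum_{n<K}\Delta_n\log\frac{n+1}n.$$

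Salamatian et al. [15] showed that, for memoryless sources, its asymptotic value per symbol is at most the KL divergence per symbol. Mariona et al. [16] bound the excess rank itself by the variational distance. The next result holds for any classification problem with finitely many classes.

**Theorem 4** *For all $pr$ and $q$,*

$$D_{\rm KL}(pr\|q)\ge\sup_{0<s<1}\Big\{s\Lambda-\log\frac{\pi s}{\sin\pi s}\Big\}.$$

*Every point of this curve with $\Lambda>0$ is a limit of attainable pairs $(\Lambda,D_{\rm KL})$ as $K\to\infty$.*

**Proof:** With $y_n=\log\frac{n+1}n$, (7) becomes $z_i=\log\frac{m+1-i}i$. The function $\varphi(v):=\cosh\big(s\log\frac{1-v}v\big)$ is convex on $(0,1)$, because $\big|\log\frac{1-v}v\big|$ is convex. The number $i/(m+1)$ is the mean of the $i$-th smallest of $m$ independent uniform variables on $(0,1)$. Using $z_{m+1-i}=-z_i$ and Jensen's inequality,

$$Z_m(s):=\frac1m\sum_ie^{sz_i}=\frac1m\sum_i\varphi\Big(\frac i{m+1}\Big)\le\int_0^1\varphi(v)\,dv=\Gamma(1+s)\Gamma(1-s)=\frac{\pi s}{\sin\pi s}=:Z(s).$$

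In each layer, Gibbs gives $I(p)\ge s\sum_ny_nb_n(p^\downarrow)-\log Z(s)$. Integrating and using (12) proves the bound.

For tightness, take the flat model and $pr(c)\propto\big(c/(K+1-c)\big)^s$. Then

$$\Lambda=(\log Z_K)'(s),\qquad D_{\rm KL}(pr\|q)=s\Lambda-\log Z_K(s).$$

Fatou's lemma and $Z_K\le Z$ give $Z_K\to Z$ on $(0,1)$. The functions $\log Z_K$ are convex, so their derivatives converge as well. The limit of $(\Lambda,D_{\rm KL})$ is therefore the point of the curve with $\Lambda=1/s-\pi\cot\pi s$. These values cover $(0,\infty)$. ∎

## 7. Conclusion

For finite class sets, the *f-Divergence* bound of [2] and the low Bayes error bound of [3] are the first terms of harmonic sums over all $n$-best lists. For smooth $f$ with $f''(1)>0$, no weight in the general bound can be raised while keeping the others. The Chi-Squared bound is attained for every number of classes. The same layer decomposition gives the exact relation between the KL divergence and the excess log-rank when the number of classes is unrestricted. We leave open whether every term $\Delta_n^2/2$ in the KL bound with $\tau=1$ can be replaced by $g(\Delta_n)$.
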